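# Hierarchical Clustering Beyond the Worst-Case, One Triple at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cohen-Addad, Kanade and Mallmann-Trenn [1] proved that LINKAGE++, a spectral projection followed by single linkage, is a $(1+\varepsilon)$-approximation for Dasgupta's cost in the hierarchical stochastic block model (HSBM). We give a shorter proof, for the same algorithm under the same hypotheses. Among any three vertices, the pair that the algorithm joins first has nearly the largest edge probability. Since the cost is essentially a sum over triples, this compares the output directly with every other tree. The argument needs neither approximate ground-truth trees nor the theory of admissible cost functions.

## 1 Introduction

A *hierarchical clustering* arranges a dataset as the leaves of a rooted tree, with the aim of placing similar items in small common subtrees. Dasgupta [2] introduced a cost function that measures how well a tree does this, and showed that minimizing it is NP-hard. The linkage heuristics used in practice can be far from optimal on worst-case inputs [3], which motivates studying them on random inputs with a hidden hierarchy.

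**Random Graph Model for Hierarchical Clustering.** In the HSBM, the vertices fall into $k$ hidden blocks, and the blocks are the leaves of a hidden tree. The lower two blocks meet in this tree, the likelier an edge between them is. Consecutive levels may have arbitrarily close probabilities, so the hidden tree need not be recoverable. The goal is a tree of nearly optimal cost.

**Algorithmic Results.** We reprove the main theorem of [1], which is Theorem 2.3 both there and here. The proof has two lemmas. The first shows that single linkage on accurate edge densities is nearly optimal on each triple of vertices. The second is a Chernoff bound.

LINKAGE++ begins by calling a projection routine of McSherry [4], and we quote the guarantee for that routine just as [1] does. It is the only result we import besides the Chernoff bound. For readers who prefer not to rely on it, Appendix B analyses a simple replacement routine under the same separation hypothesis. That appendix is not needed for Theorem 2.3.

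**Related Work.** The proof in [1] first shows that the output is an *approximate ground-truth tree*. This takes an induction over the merges, with a case analysis on the positions of three common ancestors in the hidden tree. It then builds an auxiliary weighted graph from the output and twice invokes the optimality of generating trees, which comes from the characterization of admissible cost functions [3, Thm. 3.4]. Lemma 2.4 below replaces all of these steps, including the imported characterization.

Imola *et al.* [5] also pass through approximate ground-truth trees to analyse a private version of the algorithm. Dreveton *et al.* [6] show that average linkage recovers the hidden tree, assuming blocks of linear size and constant-factor gaps between levels. Neither assumption is available here.

The ingredients of our proof are known.

- The triple form of the cost appears in Wang and Wang [7, Claim 1]. They also show that a graph generated from an ultrametric has a tree that is optimal on every triple. Both [3] and [7] give algorithms for multiplicative perturbations of such graphs.
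- The description of single linkage by paths is classical [8], and underlies the stability theorem of Carlsson and Mémoli [9].
- The union bound over all trees is taken from [1, 3]. We combine it with a multiplicative tail bound in place of their additive one.

Our contribution is to put the first two together, so that the output is compared with an optimal tree without any intermediate tree.

**Preliminaries.** Let $V$ be a set of $n\geq 2$ vertices. A *cluster tree* $T$ is a rooted binary tree with leaf set $V$. We write $\mathrm{LCA}_T(x,y)$ for the lowest common ancestor of $x$ and $y$, and $V(N)$ for the set of leaves below a node $N$. For distinct $x,y,z$, we write $xy|z$ if $z\notin V(\mathrm{LCA}_T(x,y))$. As $T$ is binary, exactly one of $xy|z$, $xz|y$ and $yz|x$ holds.

Logarithms are natural. We use the Chernoff bound in the following standard form, a consequence of [10, Thm. 1]. If $X$ is a sum of independent $[0,1]$-valued random variables and $0<\eta<1$, then

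$$\mathbb P\big[\,|X-\mathbb EX|>\eta\,\mathbb EX\,\big]\leq 2\exp(-\eta^2\,\mathbb EX/3). \tag{1}$$

**Objective Function.** Let $H$ be a graph on $V$ with weights $w_{xy}\geq0$; an unweighted graph has weights $0$ and $1$. Dasgupta's cost is

$$\mathrm{cost}_T(H)=\sum_{\{x,y\}}w_{xy}\,|V(\mathrm{LCA}_T(x,y))|.$$

The weight $w_{xy}$ is counted once for $x$, once for $y$, and once for each third vertex $z$ such that $xy|z$ fails. Each triple therefore pays for the two pairs that are not joined first:

$$\mathrm{cost}_T(H)=2\sum_{\{x,y\}}w_{xy}+\sum_{xy|z}(w_{xz}+w_{yz}). \tag{2}$$

The last sum has one term for each unordered triple.

## 2 The Hierarchical Stochastic Block Model

**Definition 2.1** (HSBM [1])**.** *Let $\psi:V\to[k]$ partition $V$ into nonempty blocks $C_i^*=\psi^{-1}(i)$. Let $\widetilde T$ be a rooted binary tree with leaf set $[k]$. Each node $N$ of $\widetilde T$, leaves included, has a weight $W(N)\in(0,1]$, and the weights do not decrease along any path from the root to a leaf. Put*

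$$q_{ij}=W(\mathrm{LCA}_{\widetilde T}(i,j)),\qquad p_{xy}=q_{\psi(x)\psi(y)}.$$

*The random graph $G$ contains each pair $\{x,y\}$ of distinct vertices independently with probability $p_{xy}$.*

In [1] the blocks are called bottom-level clusters, and each leaf must be strictly heavier than its parent. We do not need this strictness.

Let $p_{\min}$ be the weight of the root, let $n_{\min}$ be the smallest block size, and let $\mathrm{OPT}=\min_T\mathrm{cost}_T(G)$. The *expected graph* $\bar G$ has weights $p_{xy}$, so $\mathbb E[\mathrm{cost}_T(G)]=\mathrm{cost}_T(\bar G)$ for each fixed $T$. The hierarchy enters the proof only through the inequalities

$$q_{ii}\geq q_{ij}\geq\min(q_{i\ell},q_{\ell j})\qquad\text{for all }i,j,\ell\in[k]. \tag{3}$$

The first is the monotonicity of $W$. For the second, $\mathrm{LCA}_{\widetilde T}(i,\ell)$ and $\mathrm{LCA}_{\widetilde T}(\ell,j)$ both lie on the path from $\ell$ to the root, and the higher one is a common ancestor of $i$ and $j$.

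**Algorithm LINKAGE++.** We restate Algorithm 1 of [1]. Here $e(C,C')$ is the number of edges of $G$ between $C$ and $C'$, and ties are broken arbitrarily.

1. Run McSherry's projection with parameters $G$, $k$ and $\delta=n^{-2}$, obtaining a point $\zeta(u)$ for each vertex $u$.
2. Run Euclidean single linkage on these points until $k$ clusters $C_1,\dots,C_k$ remain.
3. Put $d_{ij}=e(C_i,C_j)/(|C_i||C_j|)$ for $i\neq j$, and build an arbitrary binary tree on each $C_i$. While several trees remain, choose a pair $\{a,b\}$ maximizing $d_{ab}$ subject to $C_a$ and $C_b$ lying in different trees, and join those two trees under a new root. We call the chosen pair a *link*.
4. Perform Steps 1–3 independently $\lceil 2k\log n\rceil$ times, and return the tree of least cost on $G$.

Let $\mathbf u$ be the column of the adjacency matrix indexed by $u$. Let $\sigma^2=\omega(\log^6n/n)$ be an upper bound on the variances of the entries. The *separation condition* requires that, for a sufficiently large constant $c$,

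$$\|\mathbb E\mathbf u-\mathbb E\mathbf v\|_2^2\geq ck\big(\sigma^2n/n_{\min}+\log(n/\delta)\big)\qquad\text{whenever }\psi(u)\neq\psi(v). \tag{4}$$

**Theorem 2.2** (McSherry [4, Obs. 11 and Thm. 12], in the form used in [1])**.** *Assume (4). With probability at least $1-\delta$, the graph $G$ is such that a run of the projection succeeds with probability at least $1/k$. Success means that, for some $\tau>0$, the quantity $\|\zeta(u)-\zeta(v)\|_2^2$ is at most $\tau$ whenever $\psi(u)=\psi(v)$ and exceeds $2\tau$ otherwise.*

**Theorem 2.3** ([1, Thm. 2.3])**.** *Fix $\varepsilon>0$ and $k$. Let $G$ be drawn from an HSBM with $k$ blocks that satisfies (4) with $\delta=n^{-2}$, and suppose that $p_{\min}=\omega(\sqrt{\log n/n})$ and $n_{\min}\geq\sqrt n\log^{1/4}n$. For all large $n$, with probability at least $1-3n^{-2}$, LINKAGE++ returns a tree $T'$ with*

$$\mathrm{cost}_{T'}(G)\leq(1+\varepsilon)\,\mathrm{OPT}.$$

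The two lemmas below are proved in Appendix A. In both, $0<\eta<1$ and $\gamma=(1+\eta)/(1-\eta)$. They refer to the following condition on the true blocks:

$$(1-\eta)\,q_{ij}\leq\frac{e(C_i^*,C_j^*)}{|C_i^*||C_j^*|}\leq(1+\eta)\,q_{ij}\qquad\text{for all }i\neq j. \tag{5}$$

**Lemma 2.4.** *Suppose that (5) holds, and let $T$ be a tree that Step 3 builds from the true blocks. Then $\mathrm{cost}_T(\bar G)\leq\gamma\,\mathrm{cost}_S(\bar G)$ for every cluster tree $S$.*

**Lemma 2.5.** *Let $\mu=p_{\min}\cdot\min(n,n_{\min}^2)$, and suppose that $\eta^2\mu\geq48\log n$. With probability at least $1-n^{-2}$, condition (5) holds and every cluster tree $S$ satisfies*

$$(1-\eta)\,\mathrm{cost}_S(\bar G)\leq\mathrm{cost}_S(G)\leq(1+\eta)\,\mathrm{cost}_S(\bar G). \tag{6}$$

*Proof of Theorem 2.3.* Choose a constant $\eta$ with $\gamma^2\leq1+\varepsilon$. The hypotheses give $\mu=np_{\min}=\omega(\log n)$, so Lemma 2.5 applies for large $n$. By Theorem 2.2, the probability that every run of the projection fails is at most $n^{-2}+(1-1/k)^{2k\log n}\leq2n^{-2}$. So with probability at least $1-3n^{-2}$, both (5) and (6) hold and some run succeeds.

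In a successful run, every distance within a block is smaller than every distance between blocks. Step 2 therefore completes all the blocks before it would merge two of them, and returns exactly the true blocks. Let $T$ be the tree built in this run, and let $S$ be an optimal tree for $G$. Since (6) holds for all trees at once, it applies to both. Together with Lemma 2.4, it gives

$$\mathrm{cost}_{T'}(G)\leq\mathrm{cost}_T(G)\leq(1+\eta)\,\mathrm{cost}_T(\bar G)\leq(1+\eta)\gamma\,\mathrm{cost}_S(\bar G)\leq\gamma^2\,\mathrm{OPT}.\qquad\square$$

**Remark.** The proof does not use that $k$ is fixed. Given (4), the two lower bounds on $p_{\min}$ and $n_{\min}$ can be weakened to $\mu=\omega(\log n)$. Taking $\eta=\sqrt{48\log n/\mu}$ then gives the ratio $1+O(\sqrt{\log n/\mu})$.

## A The Two Lemmas (Continuation of Section 2)

*Proof of Lemma 2.4.* We claim that

$$xy|z\text{ in }T\quad\Longrightarrow\quad p_{xz}\leq\gamma\,p_{xy}. \tag{7}$$

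Let $i,j,\ell$ be the blocks of $x,y,z$. If $i=j$, the claim follows from (3). Otherwise, consider the merge that first puts blocks $i$ and $j$ in one tree. Since $xy|z$, this tree does not contain block $\ell$. The pair $\{i,\ell\}$ was therefore eligible at this merge and at every earlier one. Hence each link $\{a,b\}$ chosen so far, including the present one, satisfies

$$(1+\eta)\,q_{ab}\geq d_{ab}\geq d_{i\ell}\geq(1-\eta)\,q_{i\ell}.$$

These links contain a path from $i$ to $j$. Applying (3) along the path gives $q_{ij}\geq q_{i\ell}/\gamma$, which is (7).

Now compare $T$ and $S$ term by term in (2). The first sum is the same for both. A triple with $xy|z$ in $T$ contributes $p_{xz}+p_{yz}$ to the cost of $T$. To the cost of $S$ it contributes either the same amount or, after possibly exchanging the names $x$ and $y$, the amount $p_{xy}+p_{yz}$. By (7), $p_{xz}+p_{yz}\leq\gamma(p_{xy}+p_{yz})$. Summing over triples proves the lemma. $\square$

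*Proof of Lemma 2.5.* Each $e(C_i^*,C_j^*)$ is a sum of independent indicators, with mean at least $n_{\min}^2p_{\min}\geq\mu$. By (1), it violates (5) with probability at most $2n^{-16}$. There are at most $n^2/2$ pairs of blocks.

For a fixed tree $S$, the quantity $\mathrm{cost}_S(G)/n$ is a sum of independent $[0,1]$-valued variables, one for each pair of vertices. By (2), its mean is at least

$$\frac{p_{\min}}n\left(2\binom n2+2\binom n3\right)=\frac{p_{\min}(n^2-1)}3\geq\frac{n\mu}4.$$

By (1), $S$ violates (6) with probability at most $2n^{-4n}$. Every cluster tree arises from $n-1$ merges, so there are at most $n^{2(n-1)}$ of them. The total failure probability is at most $n^{-14}+2n^{-2n-2}\leq n^{-2}$. $\square$

## B A Projection with a Short Analysis

This section gives an alternative to Step 1 that avoids Theorem 2.2, at the price of computing $n$ singular value decompositions. The error decomposition is McSherry's [4], as presented by Vu [11]. Their random splitting of the vertices is replaced by the standard leave-one-out device (see, *e.g.,* [12]).

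### B.1 Background

We write $\|\cdot\|$ for the spectral norm and use two tail bounds.

- **Hoeffding** [10, Thm. 2]. If $\xi$ has independent $[0,1]$-valued coordinates and $b$ is a unit vector, then $\mathbb P[|\langle b,\xi-\mathbb E\xi\rangle|>t]\leq2e^{-2t^2}$ for all $t>0$.
- **Bandeira and van Handel** [13, Cor. 3.12 and Rem. 3.13]. Let $X$ be a symmetric $n\times n$ matrix whose entries on and above the diagonal are independent and centered, with absolute value at most $1$ and variance at most $\sigma^2$. Then $\mathbb P[\|X\|>C\sigma\sqrt n+t]\leq ne^{-t^2/C}$ for all $t>0$, where $C$ is an absolute constant.

### B.2 Leaving One Vertex Out

Let $A$ be the adjacency matrix of $G$. For a matrix $M$, let $M^{(u)}$ be $M$ with row and column $u$ set to zero. Let $\Pi_u$ be the orthogonal projection onto the top $k$ left singular vectors of $A^{(u)}$, with ties broken by a fixed rule. Define $\zeta(u)=\Pi_u\mathbf u$.

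**Proposition B.1.** *Assume (4) with $\delta=n^{-2}$, and let $n_{\min}\geq2$. With probability at least $1-3n^{-2}$, every distance $\|\zeta(u)-\zeta(v)\|_2$ within a block is smaller than every such distance between blocks.*

*Proof.* Let $P=(p_{xy})_{x,y\in V}$, diagonal included, and let $\nu=\|A-P\|$. The matrix $P$ has rank at most $k$, and $P-\mathbb EA$ is diagonal with norm at most $1$. By the second tail bound, $\nu=O(\sigma\sqrt n+\sqrt{\log n})$ with probability at least $1-n^{-2}$. Write

$$\zeta(u)-\mathbb E\mathbf u=\Pi_u(\mathbf u-\mathbb E\mathbf u)-(I-\Pi_u)\,\mathbb E\mathbf u.$$

For the first term, note that $\Pi_u$ is independent of $\mathbf u$. Condition on $A^{(u)}$ and apply Hoeffding's bound, with $t^2=2\log n$, to each of the $k$ singular vectors. By a union bound over $kn\leq n^2$ events, the first term has length at most $\sqrt{2k\log n}$ for all $u$, with probability at least $1-2n^{-2}$.

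For the second term, $P^{(u)}$ has rank at most $k$ and $\|A^{(u)}-P^{(u)}\|\leq\nu$. So the $(k+1)$st singular value of $A^{(u)}$ is at most $\nu$, and

$$\|(I-\Pi_u)P^{(u)}\|\leq\|(I-\Pi_u)A^{(u)}\|+\nu\leq2\nu.$$

For every other vertex $v$ in the block of $u$, column $v$ of $P^{(u)}$ equals $\mathbb E\mathbf u$. A matrix with $m$ columns equal to $b$ has norm at least $\sqrt m\,\|b\|_2$. Hence the second term has length at most $2\nu/\sqrt{n_{\min}-1}$.

Thus each $\zeta(u)$ lies within distance

$$r=\sqrt{2k\log n}+\frac{2\nu}{\sqrt{n_{\min}-1}}$$

of $\mathbb E\mathbf u$, where $r\geq1$ and $r^2=O(\sigma^2n/n_{\min}+k\log n)$. If $u$ and $v$ are in the same block, then $\mathbb E\mathbf u$ and $\mathbb E\mathbf v$ differ only in coordinates $u$ and $v$, so $\|\zeta(u)-\zeta(v)\|_2\leq2r+\sqrt2<4r$. If they are in different blocks, then (4) with $c$ large enough gives $\|\mathbb E\mathbf u-\mathbb E\mathbf v\|_2\geq6r$, so $\|\zeta(u)-\zeta(v)\|_2\geq4r$. $\square$

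This is the only property of a successful run used in Section 2. Theorem 2.3 therefore also holds with this projection in Step 1, with a single run and failure probability at most $4n^{-2}$.
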